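\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sg}{\varsigma}
\renewcommand{\epsilon}{\varepsilon}

\title{A short proof of convergence for low-rank fine-tuning beyond kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dayi and Chen proved that online SGD recovers the direction of a rank-1
perturbation of a known two-layer network of width $k$ from $dk^{O(1)}$
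Gaussian examples, whatever the information exponent of the activation.
Their theorem covers large perturbations of orthonormal features and
unit-size perturbations of angularly separated features.

We give a short and elementary proof of this theorem in both regimes. The
population gradient is bounded by a first-moment estimate and a
characteristic-function calculation, and the whole SGD trajectory is controlled
by one scalar recursion. We need no invariance principle, Carbery--Wright
inequality, hypercontractivity or truncation of gradients, and we do not divide
training into phases. The proof also shows that angular separation is
unnecessary, and it improves the dependence on the target error from
$\epsilon^{-4}$ to $\epsilon^{-1}$, up to logarithms.
\end{abstract}

\tableofcontents

\section{Introduction}

Low-Rank Adaptation~\cite{lora} fits a pre-trained network to a new task by
learning a low-rank correction to its weights. Early analyses of its dynamics
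linearized the network around the pre-trained weights~\cite{malladi,jang}. Dayi
and Chen~\cite{DC24,DC25} introduced a student-teacher model in which that
approximation fails, and showed that online stochastic gradient descent (SGD)
still succeeds after a number of steps nearly linear in the dimension.

The mechanism is easy to describe. On one hemisphere, the population gradient
pulls the student towards the teacher at a rate that does not decay with the
dimension. The proof in~\cite{DC24} is much longer than this description. It
estimates a double Hermite series range by range, invokes two deep theorems on
random polynomials, and follows SGD through weak and strong recovery with a
separate bound for each error term. This suggests the question:
\begin{center}
\emph{How little is needed to prove that low-rank fine-tuning converges?}
\end{center}
We show that moments of order at most four, together with Hoeffding's
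inequality, do nearly all of the work.

\subsection{Problem formulation}

The \emph{base model} is $\sum_{i=1}^k\lambda_i\sigma(\ip{w_i}{x})$, with known
activation $\sigma$, known nonzero coefficients $\lambda_i$ and known features
$w_i\in\R^d$. The \emph{teacher} $f^*$ adds $\xi cu^\top$ to the weight matrix,
and the \emph{student} $\hat f$ adds $\xi\hat c\hat u^\top$. Here $\xi>0$ is a
known scale, $u,\hat u$ are unit vectors orthogonal to the features, and
$c,\hat c\in\{\pm1/\sqrt k\}^k$. Put
\[
 b=\sqrt k\,c,\qquad \hat b=\sqrt k\,\hat c,\qquad \theta=\frac{\xi^2}{k+\xi^2}.
\]
As in the analysis of~\cite{DC24}, the perturbed features are scaled to unit
length:
\begin{align*}
 f^*(x)&=\sum_i\lambda_i\sigma(\ip{v_i}{x}),
   & v_i&=\sqrt{1-\theta}\,w_i+\sqrt\theta\,b_iu,\\
 \hat f(x)&=\sum_i\lambda_i\sigma(\ip{\hat v_i}{x}),
   & \hat v_i&=\sqrt{1-\theta}\,w_i+\sqrt\theta\,\hat b_i\hat u.
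\end{align*}
Appendix~\ref{app:unscaled} treats the model without this scaling. The task is
to recover $\pm u$ from independent examples $(x,f^*(x))$ with
$x\sim\mN(0,I_d)$.

\subsection{Our contributions}

\subsubsection{Assumptions}

We keep the three standing assumptions of~\cite{DC24}. The condition on $\sigma$
is given in Section~\ref{sec:activation}.

\begin{assumption}[Unit features]\label{as:unit}
Every $w_i$ has norm one.
\end{assumption}

\begin{assumption}[New direction]\label{as:orth}
The unit vector $u$ satisfies $\ip{u}{w_i}=0$ for every $i$.
\end{assumption}

\begin{assumption}[Random signs]\label{as:signs}
The vectors $b$ and $\hat b$ are independent and uniform on $\{\pm1\}^k$.
\end{assumption}

\subsubsection{Training algorithm}

The algorithm is also that of~\cite{DC24}. It leaves $\hat c$ fixed and trains
$\hat u$ on the unit sphere of $\{w_1,\dots,w_k\}^\perp$. Let $P$ be the
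orthogonal projection onto $\{w_1,\dots,w_k,\hat u\}^\perp$. The spherical
gradient of the loss $(f^*(x)-\hat f(x))^2$ is
\begin{equation}\label{eq:grad}
 g(\hat u;x)=-2\sqrt\theta\,\bigl(f^*(x)-\hat f(x)\bigr)\,\psi(x)\,Px,
 \qquad \psi(x)=\sum_j\lambda_j\hat b_j\,\sigma'(\ip{\hat v_j}{x}).
\end{equation}
Starting from a point $u_0$ of this sphere, and with a fresh example $x_t$ at
each step, the iterates are
\begin{equation}\label{eq:sgd}
 u_{t+1}=\frac{u_t-\eta g_t}{\norm{u_t-\eta g_t}},\qquad g_t=g(u_t;x_t).
\end{equation}

\subsubsection{Statement of results}

\begin{theorem}[Informal, see Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}]
Let the $|\lambda_i|$ be comparable. Suppose either that the features are
orthonormal and $\xi$ is at most a small constant times $\sqrt k$, or that the
features are arbitrary and $\xi=o(k^{3/8})$. Then online SGD reaches
$\ip{u_T}{u}^2\ge1-\epsilon$ in $T=\tilde O(dk^3/\epsilon)$ steps. This holds
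with high probability over the signs and the examples, and with probability
close to $1/2$ over a uniformly random $u_0$.
\end{theorem}

The formal statement allows any step size and any number of steps. It therefore
contains all three convergence theorems of~\cite[Section~2.2]{DC24}, with their
original parameters (Corollary~\ref{cor:DC}). The lower bound in~\cite{DC24} for
learning from scratch is a separate result, which we do not revisit.

\paragraph{What becomes simpler.}
Three parts of the earlier proof are replaced.
\begin{enumerate}
\item \emph{The series for general features.} In~\cite{DC24} the Hermite series
is cut at two degrees depending on $k$. The tail is then divided into diagonal
and off-diagonal terms, and angular separation controls the latter. We use
instead that the Frobenius norms of the entrywise powers of a correlation matrix
are nonincreasing. This compares the unwanted terms directly with the main term
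(Lemma~\ref{lem:general}).
\item \emph{Anti-concentration.} In~\cite{DC24} the main term is bounded below
using the invariance principle~\cite{MOO} and the Carbery--Wright
inequality~\cite{CW}. That term is bilinear in the signs, so its conditional
characteristic function is a product of cosines and can be estimated by hand
(Lemma~\ref{lem:anti}).
\item \emph{The finite-sample analysis.} In~\cite{DC24} the normalization
in~\eqref{eq:sgd} creates quadratic and cubic errors, which are handled with
truncation and Freedman's inequality over two phases of training. We use that
normalization cannot increase the distance to the target. This leaves a single
recursion with square-integrable noise (Lemma~\ref{lem:sgd}).
\end{enumerate}

\subsection{Related work}

\paragraph{Low-rank fine-tuning.}
The closest work is that of Dayi and Chen. Our comparisons refer to the arXiv
version~\cite{DC24}; the conference version is~\cite{DC25}. We take from it the
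model and the plan of bounding the signal below and the noise above. We also take
the series for the population gradient, the positivity of its odd coefficients,
the pairing of even with odd terms in Lemma~\ref{lem:orth}, and the idea that
positive semidefiniteness permits a comparison of signs with Gaussians.
Everything we use from that paper is proved again here.

Later work studies how pre-training can slow fine-tuning in single-index
models~\cite{NLB}, how fine-tuning learns an additional ReLU neuron~\cite{BF},
and convergence to stationarity when both low-rank factors are
trained~\cite{SL}. These papers concern different models or guarantees, and we
know of no later proof of the theorem considered here.

\paragraph{Online SGD on the sphere.}
The finite-sample analysis in~\cite{DC24} adapts that of Ben Arous, Gheissari and
Jagannath~\cite{BGJ}. Ours starts from the standard distance recursion for
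projected stochastic gradient methods; see, for example,~\cite{NJLS}. Wang,
Zarifis, Diakonikolas and Diakonikolas~\cite{WZDD} use contraction of the
distance on the sphere to learn single-index models from a warm start. To start
near the equator we add a weighted second-moment argument, which is the one
behind the inequality of H\'ajek and R\'enyi~\cite{HR} and Chow~\cite{Chow}.

\paragraph{Anti-concentration.}
Lemma~\ref{lem:anti} combines two classical devices: Lindeberg's replacement of
random variables by Gaussians~\cite{Lin}, and Esseen's use of characteristic
functions to bound small-ball probabilities~\cite{Ess}.

\subsection{Technical preliminaries}

\paragraph{Notation.}
We write $y_+=\max(y,0)$ and set $0^0=1$. The largest and smallest of the
$|\lambda_i|$ are $\lambda_{\max}$ and $\lambda_{\min}$, and
$\Lambda=\lambda_{\max}^2/\lambda_{\min}^2$. Vector norms are written
$\norm{\cdot}_p$ and moment norms $\norm{\cdot}_{L^p}$.

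\paragraph{Bounds.}
Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $\sigma$, and
$\tilde O$ hides logarithms. A term $o(1)$ tends to zero as $k\to\infty$,
uniformly in $d$, $u$, $\lambda$ and the features.

\paragraph{Hermite analysis.}
Let $\mu_p(\phi)$ be the $p$-th coefficient of $\phi\in L^2(\mN(0,1))$ in the
orthonormal Hermite basis. We use the standard identity
\begin{equation}\label{eq:hermite}
 \E\bigl[\phi(\ip{v}{x})\,\phi(\ip{v'}{x})\bigr]
 =\sum_{p\ge0}\mu_p(\phi)^2\ip{v}{v'}^p\qquad\text{for unit vectors }v,v'.
\end{equation}

\section{Main results}

\subsection{Assumptions on the activation function}\label{sec:activation}

\begin{assumption}[Activation]\label{as:act}
The function $\sigma$ is nonconstant and locally absolutely continuous, and
$|\sigma'(z)|\le B(1+|z|)^q$ almost everywhere, for some $B,q>0$.
\end{assumption}

Up to a change on a null set, this includes every nonconstant activation allowed
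in~\cite{DC24}. Polynomial growth of $\sigma'$ is assumed there. So is a decay
condition that gives $\sum_pp\,\mu_p(\sigma)^2<\infty$. The Hermite series of
$\sigma$ and its termwise derivative then both converge in $L^2$, which yields
local absolute continuity. A constant activation carries no information
about~$u$.

Write
\[
 \kappa_p=\mu_p(\sigma')^2=(p+1)\mu_{p+1}(\sigma)^2,\qquad
 H=\sum_{p\ge0}\kappa_p\in(0,\infty),\qquad r=\min\{p:\kappa_p>0\}.
\]
Thus $r=0$ exactly when $\mu_1(\sigma)\ne0$.

\subsection{Results for fine-tuning with online SGD}

Let $h$ be the function in Proposition~\ref{prop:h} below, which is the function
$h$ of~\cite{DC24}. Let $\sg\in\{\pm1\}$ be the sign of $h(0)$, with $\sg=1$ if
$h(0)=0$. The signal and noise levels are
\begin{equation}\label{eq:SV}
 S=2^{-r}\kappa_r\,\gamma\theta\cdot
 \begin{cases}\norm{\lambda}_2^2&\mu_1(\sigma)\ne0,\\
 \norm{\lambda}_4^2&\mu_1(\sigma)=0,\end{cases}
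 \qquad\qquad V=C_\sigma\theta^2\norm{\lambda}_1^4.
\end{equation}
Here $\gamma\in(0,1)$ is a parameter and $C_\sigma\ge H^2$ is a sufficiently
large constant. In particular $S^2\le V$.

\begin{theorem}[Convergence of online SGD]\label{thm:main}
Let Assumptions~\ref{as:unit}--\ref{as:act} hold, with $0<\gamma,\epsilon<1$ and
$\xi\le\sqrt k$. Suppose that
\begin{center}
\textup{(I)} the features are orthonormal,\qquad or\qquad
\textup{(II)} the features are arbitrary and $\xi=o(k^{3/8})$.
\end{center}
With probability at least $1-O(\gamma^{1/2})-\Lambda\,o(1)-4e^{-k/\xi^2}$ over
$c,\hat c$, the following holds. For all $\eta>0$, all $T\ge1$ and all $u_0$
with $\sg\ip{u_0}{u}\ge1/d$, the probability over the examples satisfies
\begin{equation}\label{eq:main}
 \Pr\bigl[\ip{u_T}{u}^2<1-\epsilon\bigr]
 \le\frac{2e^{-\eta ST}}{\epsilon}+\frac{10\,\eta dV}{\epsilon S}+36\,\eta^2VT.
\end{equation}
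\end{theorem}

A uniformly random $u_0$ meets the initial condition with probability
$1/2-O(d^{-1/2})$. The next two statements are substitutions
into~\eqref{eq:main}.

\begin{corollary}[Iteration complexity]\label{cor:rate}
In Theorem~\ref{thm:main}, let $0<\zeta<1$ and take
\[
 \eta=\frac{\zeta\epsilon S}{dV},\qquad
 T=\Bigl\lceil\frac1{\eta S}\log\frac2{\zeta\epsilon}\Bigr\rceil
 =O\Bigl(\frac{d}{\gamma^2\zeta\epsilon}\log\frac2{\zeta\epsilon}\Bigr)\cdot
 \begin{cases}k^2&\mu_1(\sigma)\ne0,\\k^3&\mu_1(\sigma)=0.\end{cases}
\]
Then the probability in~\eqref{eq:main} is at most $11\zeta+72/d$.
\end{corollary}

\begin{corollary}[The theorems of Dayi and Chen]\label{cor:DC}
Let Assumptions~\ref{as:unit}--\ref{as:act} hold, with $0<\gamma,\epsilon<1$.
Choose a row of the following table, in which $0<\bar\xi\le1/2$.
\[
\begin{array}{l|c|c|c|c}
\text{features}&\xi&V_k&S_k\text{ if }\mu_1(\sigma)\ne0
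   &S_k\text{ if }\mu_1(\sigma)=0\\\hline
\text{orthonormal}&1&\lambda_{\max}^4k^2&\gamma\lambda_{\min}^2
   &\gamma\lambda_{\min}^2/\sqrt k\\
\text{orthonormal}&\bar\xi\sqrt k&\bar\xi^2\lambda_{\max}^4k^4
   &\gamma\lambda_{\min}^2\bar\xi^2k&\gamma\lambda_{\min}^2\bar\xi^2\sqrt k\\
\text{arbitrary}&1&\lambda_{\max}^4k^2&\gamma\lambda_{\min}^2/\sqrt k
   &\gamma\lambda_{\min}^2/\sqrt k
\end{array}
\]
Fix $\beta>0$, and let $d$ be large enough that $d\ge\beta^{-2}$ and
$\ell=\log(\lambda_{\max}^4dk^2)\ge1$. Take
\[
 0<\delta\le\frac{S_k\epsilon^3}{\ell^2},\qquad \eta=\frac{\delta}{dV_k},\qquad
 T=\Bigl\lceil\frac{\ell\,dV_k}{\epsilon\,\delta S_k}\Bigr\rceil.
\]
With probability at least $1-O(\gamma^{1/2})-\Lambda\,o(1)$ over $c,\hat c$, less
a further $\exp(-2/(e\bar\xi))$ in the second row, every $u_0$ with
$\sg\ip{u_0}{u}\ge\beta/\sqrt d$ leads to $\ip{u_T}{u}^2\ge1-\epsilon$ with
probability $1-O(1/\ell)$ over the examples.
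\end{corollary}

\begin{remark}[Comparison of statements]
The rows give the three theorems of~\cite[Section~2.2]{DC24}, in order. The third
theorem there also assumes $|\ip{w_i}{w_j}|\le1-\log k/\sqrt k$ for $i\ne j$. Its
printed statement suppresses the factor $\Lambda$ in front of $o(1)$ and places
$\lambda_{\max}^4$ in the numerator of $\eta$. We use the form derived in its
proof. The two agree up to constants when $|\lambda_i|=\Theta(1)$.
\end{remark}

\section{Technical overview}

Section~\ref{sec:reduce} reduces Theorem~\ref{thm:main} to a lower bound on $h$
and isolates the main term of $h$. Sections~\ref{sec:orth} and~\ref{sec:general}
bound the other terms in cases (I) and (II), and Section~\ref{sec:together}
finishes the proof. The four statements in Section~\ref{sec:reduce} are proved in
Appendices~\ref{app:deferred} and~\ref{app:sgd}. Throughout, $\xi\le\sqrt k$, so
$\theta\le1/2$.

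\subsection{Reducing convergence to a bound on the population gradient}
\label{sec:reduce}

For integers $n,s\ge0$ define
\[
 A_s=\bigl(\lambda_i\lambda_j\ip{w_i}{w_j}^s\bigr)_{i,j},\qquad
 X_s=b^\top A_s\hat b,\qquad Y_s=\mathbf 1^\top A_s\mathbf 1,\qquad
 \pi_{n,s}=\kappa_{n+s}\binom{n+s}{n}\theta^n(1-\theta)^s.
\]
The matrix $A_s$ is the Gram matrix of the tensors $\lambda_iw_i^{\otimes s}$, so
it is positive semidefinite and $Y_s\ge0$. By the binomial theorem,
$\sum_{n,s}\pi_{n,s}=H$.

\begin{proposition}[Population gradient]\label{prop:h}
If $m=\ip{\hat u}{u}$, then $-\E_x\ip{g(\hat u;x)}{u}=(1-m^2)h(m)$, where
\[
 h(m)=2\theta\sum_{n\ \mathrm{even},\ s}\pi_{n,s}X_sm^n
     +2\theta\sum_{n\ \mathrm{odd},\ s}\pi_{n,s}Y_sm^n.
\]
\end{proposition}

\begin{lemma}[Gradient noise]\label{lem:noise}
For all $b,\hat b,\hat u$ and every unit vector $y$, we have
$\E_x\ip{g(\hat u;x)}{y}^4\le V^2$.
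\end{lemma}

\begin{lemma}[Finite-sample convergence]\label{lem:sgd}
Fix $b,\hat b$, and suppose that
\begin{equation}\label{eq:signal}
 \sg h(\sg m)\ge S\qquad\text{for all }m\in[0,1].
\end{equation}
Then \eqref{eq:main} holds whenever $\sg\ip{u_0}{u}\ge1/d$.
\end{lemma}

It remains to prove~\eqref{eq:signal} for most signs. We have $h(0)=2\theta X$,
where $X=b^\top Q\hat b$ and $Q=\sum_s\pi_{0,s}A_s$. Hence
\begin{equation}\label{eq:split}
 \frac{\sg h(\sg m)}{2\theta}=|X|
 +\sum_{n\ge2\ \mathrm{even},\ s}\pi_{n,s}\,\sg X_s\,m^n
 +\sum_{n\ \mathrm{odd},\ s}\pi_{n,s}Y_s\,m^n.
\end{equation}
Every term of the last sum is nonnegative on $[0,1]$. We measure the other terms
against $\norm{Q}_F$, which is the standard deviation of $X$.

Let $N_s=\norm{A_s}_F=(\E X_s^2)^{1/2}$. The entries of $A_s$ do not increase in
absolute value with $s$, and its diagonal is always $(\lambda_i^2)_i$. Therefore
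\begin{equation}\label{eq:mono}
 \norm{\lambda}_2^2=N_0\ge N_1\ge N_2\ge\dots\ge\norm{\lambda}_4^2\ge N_0/\sqrt k.
\end{equation}
Positive semidefinite matrices have nonnegative trace inner products, and the
diagonal of $Q$ is proportional to $(\lambda_i^2)_i$. These two facts give
\begin{equation}\label{eq:Q}
 \norm{Q}_F\ge\pi_{0,s}N_s\ge2^{-s}\kappa_sN_s\quad\text{for every }s,
 \qquad\qquad
 \frac{\max_iQ_{ii}}{\norm{Q}_F}\le\frac{\lambda_{\max}^2}{\norm{\lambda}_4^2}
 \le\frac{\Lambda}{\sqrt k}.
\end{equation}
The next lemma then shows that $|X|$ is rarely much smaller than $\norm{Q}_F$.

\begin{lemma}[Anti-concentration]\label{lem:anti}
Let $M\ne0$ be a positive semidefinite $k\times k$ matrix, and let
$\rho=\max_iM_{ii}/\norm{M}_F$. For every $\gamma>0$,
\[
 \Pr\bigl[|b^\top M\hat b|\le\gamma\norm{M}_F\bigr]\le9\,(\gamma^{1/2}+\rho^{1/9}).
\]
\end{lemma}

In each case we will find a random variable $R\ge0$ with
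$\E R\le\Lambda\,o(1)\norm{Q}_F$ such that
\begin{equation}\label{eq:R}
 \sg h(\sg m)\ge2\theta\,(|X|-R)\qquad\text{for all }m\in[0,1].
\end{equation}

\subsection{Gradient bounds under orthonormal features}\label{sec:orth}

\begin{lemma}\label{lem:orth}
In case \textup{(I)}, let $R=H(-\sg X_1)_+$. Then \eqref{eq:R} holds with
probability at least $1-4e^{-k/\xi^2}$, and
$\E R\lesssim\Lambda k^{-1/2}\norm{Q}_F$.
\end{lemma}

\begin{proof}
Here $X_s=X_1$ for all $s\ge1$, and $Y_1=\norm{\lambda}_2^2$. Apply Hoeffding's
inequality $\Pr[|\ip{\lambda}{b}|>t\norm{\lambda}_2]\le2e^{-t^2/2}$ to both
factors of $X_0=\ip{\lambda}{b}\ip{\lambda}{\hat b}$, with
$t^2=2k/\xi^2=2(1-\theta)/\theta$. With probability at least $1-4e^{-k/\xi^2}$
this gives $\theta|X_0|\le2(1-\theta)Y_1$. On that event, for each even $n\ge2$,
the terms $(n,0)$ and $(n-1,1)$ of~\eqref{eq:split} add up to
\[
 \kappa_n(\theta m)^{n-1}\bigl(\theta m\,\sg X_0+n(1-\theta)Y_1\bigr)\ge0.
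\]
The remaining even terms are multiples of $\sg X_1$, with nonnegative weights of
total at most $H$. This proves~\eqref{eq:R}.

If $\kappa_0=0$, then $X$ is a positive multiple of $X_1$, so $R=0$. Otherwise
\eqref{eq:Q} with $s=0$ gives
\[
 \E R\le HN_1=H\norm{\lambda}_4^2\le H\Lambda k^{-1/2}N_0
 \le(H/\kappa_0)\,\Lambda k^{-1/2}\norm{Q}_F.\qedhere
\]
\end{proof}

\subsection{Gradient bounds under arbitrary features}\label{sec:general}

\begin{lemma}\label{lem:general}
In case \textup{(II)}, let $R=\sum_{n\ge2,\,s}\pi_{n,s}|X_s|$. Then \eqref{eq:R}
always holds, and $\E R\le o(1)\norm{Q}_F$.
\end{lemma}

\begin{proof}
Inequality~\eqref{eq:R} is immediate from~\eqref{eq:split}. By~\eqref{eq:mono},
$\E|X_s|\le N_s$ is at most $N_r$ when $s\ge r$, and at most $\sqrt k\,N_r$ when
$s<r$. Thus
\begin{equation}\label{eq:ER}
 \frac{\E R}{N_r}\le\sum_{n\ge1,\ s}\pi_{n,s}+\sqrt k\sum_{n\ge2,\ s<r}\pi_{n,s}
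 \le\sum_p\kappa_p\bigl(1-(1-\theta)^p\bigr)+2^{r+3}H\sqrt k\,\theta^2.
\end{equation}
For the second sum we used $\kappa_{n+s}\le H$, the bound
$\theta^n\le4\theta^22^{-n}$ for $n\ge2$, and
$\sum_{n\ge0}\binom{n+s}{n}2^{-n}=2^{s+1}$. Now
$\sqrt k\,\theta^2\le\xi^4/k^{3/2}\to0$. In particular $\theta\to0$, so the sum
over $p$ tends to zero by dominated convergence. Finally,
$N_r\lesssim\norm{Q}_F$ by~\eqref{eq:Q}.
\end{proof}

\subsection{Putting everything together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:orth} or Lemma~\ref{lem:general}, \eqref{eq:R} holds outside an
event of probability $4e^{-k/\xi^2}$, and $\E R\le\omega\norm{Q}_F$ with
$\omega=\Lambda\,o(1)$. Put $\gamma'=\gamma+\sqrt\omega$. By
Lemma~\ref{lem:anti}, \eqref{eq:Q} and Markov's inequality, we have both
$|X|\ge\gamma'\norm{Q}_F$ and $R\le\gamma'\norm{Q}_F/2$, except with probability
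at most
\[
 9\bigl(\gamma^{1/2}+\omega^{1/4}+(\Lambda/\sqrt k)^{1/9}\bigr)+2\omega^{1/2}
 \le9\gamma^{1/2}+\Lambda\,o(1).
\]
When all of these events occur, \eqref{eq:R}, \eqref{eq:Q} and~\eqref{eq:mono}
give
\[
 \sg h(\sg m)\ge\gamma\theta\norm{Q}_F\ge2^{-r}\kappa_r\gamma\theta N_r\ge S
 \qquad\text{for all }m\in[0,1].
\]
This is~\eqref{eq:signal}, and Lemma~\ref{lem:sgd} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The first two terms of~\eqref{eq:main} total at most $11\zeta$. Since
$\eta S\le1$, we have
$\eta^2VT\le\frac{\zeta\epsilon}{d}\bigl(1+\log\frac2{\zeta\epsilon}\bigr)\le2/d$.
The estimate for $T$ follows from $\norm{\lambda}_1^4\le k^2\norm{\lambda}_2^4$
and $\norm{\lambda}_1^4\le k^3\norm{\lambda}_4^4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:DC}]
Since $\xi^2/(2k)\le\theta\le\xi^2/k$, every row satisfies $S\gtrsim S_k$ and
$V\lesssim V_k$. Also $S_k^2\le V_k$, so $\eta S_k\le1$ and
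$\ell/\epsilon\le\eta S_kT\le2\ell/\epsilon$. Consequently
\[
 \eta ST\gtrsim\frac\ell\epsilon,\qquad
 \frac{\eta dV}{S}\lesssim\frac{\epsilon^3}{\ell^2},\qquad
 \eta^2VT\lesssim\frac{\epsilon^2}{d\ell},
\]
and each term of~\eqref{eq:main} is $O(1/\ell)$. The term $4e^{-k/\xi^2}$ is
$o(1)$ in the first and third rows. In the second it equals
$4e^{-1/\bar\xi^2}$, which is at most $\exp(-2/(e\bar\xi))$ for $\bar\xi\le1/2$.
\end{proof}

\begin{remark}[The informal parameters]
For orthonormal features, the introduction of~\cite{DC24} quotes
$\eta=\tilde\Theta(\epsilon^3/(dk^{7/2}))$ and $T=\tilde\Theta(dk^4/\epsilon^4)$,
treating $\gamma$, $\bar\xi$ and the $|\lambda_i|$ as constants. This pair is
covered too. In that setting $S\gtrsim\sqrt k$, $V\lesssim k^4$ and $k<d$. So
$\eta=\epsilon^3/(\ell^2dk^{7/2})$ and $T=\lceil\ell^3dk^4/\epsilon^4\rceil$ make
each term of~\eqref{eq:main} $O(1/\ell)$.
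\end{remark}

\section{Outlook}

The geometry of the features enters case (II) only through positive
semidefiniteness and~\eqref{eq:mono}. Beyond the scale $k^{3/8}$ some geometric
assumption is necessary: Appendix~\ref{app:sharp} gives nearly orthogonal
features for which the population dynamics stall. It would be interesting to know
which features allow $\xi$ to be of order $\sqrt k$.

The proof of Lemma~\ref{lem:sgd} uses only a lower bound on the drift and a
fourth-moment bound on the gradient. It may therefore help with joint training of
$\hat c$ and $\hat u$, where the missing step is a drift bound that survives the
motion of~$\hat c$.

\appendix

\section{Deferred proofs from Section~\ref{sec:reduce}}\label{app:deferred}

\subsection{Computing the population gradient}

\begin{proof}[Proof of Proposition~\ref{prop:h}]
Let $y=Pu=u-m\hat u$. Then $\ip{\hat v_j}{y}=0$ and
$\ip{v_i}{y}=\sqrt\theta\,b_i(1-m^2)$. In particular, $\hat f$ and $\psi$ are
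constant on lines parallel to $y$. Gaussian integration by parts along these
lines, applied to~\eqref{eq:grad}, gives
\[
 -\E\ip{g}{u}=2\sqrt\theta\,\E[\psi\,\partial_yf^*]
 =2\theta(1-m^2)\sum_{i,j}\lambda_i\lambda_jb_i\hat b_j\,
   \E\bigl[\sigma'(\ip{v_i}{x})\,\sigma'(\ip{\hat v_j}{x})\bigr].
\]
By~\eqref{eq:hermite}, the last expectation equals
\[
 \sum_p\kappa_p\bigl((1-\theta)\ip{w_i}{w_j}+\theta b_i\hat b_jm\bigr)^p
 =\sum_{n,s}\pi_{n,s}\ip{w_i}{w_j}^s(b_i\hat b_jm)^n.
\]
The series converges absolutely because $\sum\pi_{n,s}=H$. Now sum over $i,j$,
using that $(b_i\hat b_j)^{n+1}$ is $b_i\hat b_j$ for even $n$ and $1$ for
odd~$n$.
\end{proof}

\subsection{Upper bound on the gradient noise}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Assumption~\ref{as:act} gives
$|\sigma(z)-\sigma(z')|\le B|z-z'|(1+|z|+|z'|)^q$. The vectors $v_i,\hat v_i$ have
unit length, and $\norm{v_i-\hat v_i}\le2\sqrt\theta$. By the Cauchy--Schwarz and
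triangle inequalities,
\[
 \norm{f^*-\hat f}_{L^{12}}\lesssim\sqrt\theta\,\norm{\lambda}_1,\qquad
 \norm{\psi}_{L^{12}}\lesssim\norm{\lambda}_1,\qquad
 \norm{\ip{Px}{y}}_{L^{12}}\lesssim1.
\]
H\"older's inequality in~\eqref{eq:grad} yields
$\norm{\ip{g}{y}}_{L^4}\lesssim\theta\norm{\lambda}_1^2$, which is the claim for
large enough $C_\sigma$.
\end{proof}

\subsection{Anti-concentration of the main term}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
Scale so that $\norm{M}_F=1$. Then $0\preceq M\preceq I$, so
$(M^2)_{ii}\le M_{ii}\le\rho$. Let $z,\hat z$ be standard Gaussian vectors,
independent of each other and of the signs. A linear form in independent signs or
Gaussians has fourth moment at most three times its squared variance. Hence
$\E\norm{M\hat b}_4^4$ and $\E\norm{Mz}_4^4$ are both at most
$3\sum_i\bigl((M^2)_{ii}\bigr)^2\le3\rho$.

For real $a$, both $\cos a$ and $e^{-a^2/2}$ lie between $1-a^2/2$ and
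$1-a^2/2+a^4/8$, and both have absolute value at most one. So for every fixed
$y\in\R^k$,
\[
 \bigl|\E\cos\ip{b}{y}-\E\cos\ip{z}{y}\bigr|
 =\Bigl|\prod_i\cos y_i-\prod_ie^{-y_i^2/2}\Bigr|\le\tfrac18\norm{y}_4^4.
\]
Use this with $y=tM\hat b$ to replace $b$ by $z$, and then with $y=tMz$ to replace
$\hat b$ by $\hat z$. We obtain
\[
 \E\cos(t\,b^\top M\hat b)\le\E e^{-t^2\norm{M\hat z}^2/2}+\rho t^4
 =\det(I+t^2M^2)^{-1/2}+\rho t^4\le|t|^{-1/2}+\rho t^4,
\]
because $\det(I+t^2M^2)\ge1+t^2\ge|t|$. Average over $t=G/\gamma$ with
$G\sim\mN(0,1)$. Since $\E|G|^{-1/2}<2$ and $\E G^4=3$,
\[
 e^{-1/2}\Pr\bigl[|b^\top M\hat b|\le\gamma\bigr]
 \le\E\exp\Bigl(-\frac{(b^\top M\hat b)^2}{2\gamma^2}\Bigr)
 \le2\gamma^{1/2}+3\rho\gamma^{-4}.
\]
For $\gamma\ge\rho^{2/9}$ the probability is thus at most
$5\sqrt e\,\gamma^{1/2}\le9\gamma^{1/2}$. For smaller $\gamma$, use the bound at
$\gamma=\rho^{2/9}$.
\end{proof}

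\section{Finite-sample analysis}\label{app:sgd}

\begin{proof}[Proof of Lemma~\ref{lem:sgd}]
Let $\nu=\eta dV/S$. If $\nu>1$ then~\eqref{eq:main} is trivial, so assume
$\nu\le1$. Then also $\eta S=\nu S^2/(dV)\le1$. Put $m_t=\ip{u_t}{\sg u}$, let
$\tau$ be the first time that $m_t<0$, and let $\E_t$ denote expectation given
$x_0,\dots,x_{t-1}$.

\medskip\noindent\emph{The recursion.}
Since $g_t\perp u_t$, the vector $u_t-\eta g_t$ has norm at least one. Normalizing
it is the same as projecting it onto the unit ball, so
$\norm{u_{t+1}-\sg u}\le\norm{u_t-\eta g_t-\sg u}$. Squaring gives
\[
 m_{t+1}\ge m_t+U_t,\qquad U_t=-\eta\ip{g_t}{\sg u}-\tfrac12\eta^2\norm{g_t}^2.
\]
Summing Lemma~\ref{lem:noise} over coordinates with the triangle inequality in
$L^2$ gives $(\E_t\norm{g_t}^4)^{1/2}\le dV=\nu S/\eta$. For $t<\tau$,
Proposition~\ref{prop:h} and~\eqref{eq:signal} give
$-\E_t\ip{g_t}{\sg u}\ge S(1-m_t^2)\ge S(1-m_t)$. With $Z_t=U_t-\E_tU_t$, we
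conclude that
\begin{equation}\label{eq:rec}
 m_{t+1}\ge m_t+\eta S\bigl(1-\tfrac\nu2-m_t\bigr)+Z_t\qquad\text{for }t<\tau,
\end{equation}
where $\E_tZ_t=0$ and $\E_tZ_t^2\le(\eta\sqrt V+\nu\eta S/2)^2\le\frac94\eta^2V$.

\medskip\noindent\emph{The iterates stay in the hemisphere.}
Let $a_t=\min\{1/d+t\eta S/4,\,1/4\}$ and $\Delta_t=(a_t-m_t)_+$, so that
$\Delta_0=0$. We have $a_{t+1}\le a_t+\eta S/4\le a_t+\eta S(1-\nu/2-a_t)$.
Subtracting~\eqref{eq:rec} shows that, for $t<\tau$,
\[
 a_{t+1}-m_{t+1}\le(1-\eta S)(a_t-m_t)-Z_t\le\Delta_t-Z_t.
\]
Thus $\Delta_{t+1}^2\le(\Delta_t-Z_t)^2$. Since $a_t$ is nondecreasing,
\[
 \E_t\,\frac{\Delta_{t+1}^2}{a_{t+1}^2}
 \le\frac{\Delta_t^2}{a_t^2}+\frac{9\eta^2V}{4a_{t+1}^2}\qquad\text{for }t<\tau.
\]
At time $\tau$ the ratio $\Delta_t/a_t$ exceeds one. Summing up to
$T\wedge\tau=\min(T,\tau)$, and bounding the sum by an integral, we get
\begin{equation}\label{eq:exit}
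 \Pr[\tau\le T]\le\E\,\frac{\Delta_{T\wedge\tau}^2}{a_{T\wedge\tau}^2}
 \le\frac{9\eta^2V}4\sum_{t=1}^T\frac1{a_t^2}
 \le\frac{9\eta^2V}4\Bigl(\frac{4d}{\eta S}+16T\Bigr)=9\nu+36\eta^2VT.
\end{equation}

\medskip\noindent\emph{In the hemisphere the distance contracts.}
Let $D_t=\E[(1-m_t)\mathbf 1\{\tau>t\}]$. Since $1-m_{t+1}\ge0$,
\eqref{eq:rec} gives $D_{t+1}\le(1-\eta S)D_t+\eta S\nu/2$. As $D_0\le1$, it
follows that $D_T\le e^{-\eta ST}+\nu/2$. If $m_T^2<1-\epsilon$ then
$1-m_T>\epsilon/2$, so by Markov's inequality
\[
 \Pr\bigl[\tau>T,\ m_T^2<1-\epsilon\bigr]\le\frac{2e^{-\eta ST}+\nu}{\epsilon}.
\]
Adding~\eqref{eq:exit} proves~\eqref{eq:main}.
\end{proof}

\section{Additional details}

The proof of Theorem~\ref{thm:main} does not use this appendix.

\subsection{The model without rescaling}\label{app:unscaled}

The introduction of~\cite{DC24} writes the perturbed features as $w_i+\xi c_iu$,
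without scaling them to unit length. That model is ours with the activation
$\sigma_\theta(z)=\sigma(z/\sqrt{1-\theta})$. Theorem~\ref{thm:main} holds for it,
with $h$ formed from $\sigma_\theta$ and with $S$ halved, in case (II) and in case
(I) with $\xi=\bar\xi\sqrt k$ for a fixed, sufficiently small $\bar\xi$. This
covers all three rows of Corollary~\ref{cor:DC}.

To see this, we check that the constants are uniform. The growth bound in
Assumption~\ref{as:act} is uniform for $\theta\le1/2$, and hence so is
Lemma~\ref{lem:noise}. A change of variables and dominated convergence give
$\kappa_p(\sigma_\theta)\to\kappa_p(\sigma)$ and $H(\sigma_\theta)\to H(\sigma)$
as $\theta\to0$. By Scheff\'e's lemma,
$\sum_p|\kappa_p(\sigma_\theta)-\kappa_p(\sigma)|\to0$.

The proof never uses the minimality of $r$, so we may keep the index $r$ of
$\sigma$. For small $\theta$ we have
$\kappa_r(\sigma_\theta)\ge\kappa_r(\sigma)/2$. In case (II) the right side
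of~\eqref{eq:ER} still tends to zero. In case (I) the activation $\sigma_\theta$
does not depend on $k$, so Lemma~\ref{lem:orth} applies, with a constant that may
depend on $\bar\xi$ and affects only the term $o(1)$.

\subsection{A spurious stationary point beyond the range of case (II)}
\label{app:sharp}

Let $\sigma$ be the third orthonormal Hermite polynomial, let $\lambda_i=1$, and
let the $w_i$ form a regular simplex, so that $\ip{w_i}{w_j}=-1/(k-1)$ for
$i\ne j$. Then $\kappa_2=3$ is the only nonzero $\kappa_p$, and
$Y_1=\norm{\sum_iw_i}^2=0$. Proposition~\ref{prop:h} gives
\[
 h(m)=6\theta\bigl((1-\theta)^2X_2+\theta^2X_0m^2\bigr),\qquad
 X_0=\Bigl(\sum_ib_i\Bigr)\Bigl(\sum_i\hat b_i\Bigr),\qquad
 X_2=\sum_ib_i\hat b_i+O(1).
\]
By the central limit theorem, the three sums divided by $\sqrt k$ converge jointly
to independent standard Gaussians. With probability $1/2-o(1)$, therefore, $X_0$
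and $X_2$ have opposite signs. In that event $\sg h(\sg m)$ passes from positive
to negative at $m=(k/\xi^2)\sqrt{|X_2/X_0|}$, which is of order $k^{3/4}/\xi^2$ in
probability. If $\xi/k^{3/8}\to\infty$, the population gradient flow started at
the equator then stops at overlap $o(1)$. So the exponent $3/8$ cannot be raised
in the bound~\eqref{eq:signal}, even for angularly separated features.

\end{document}
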